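# Retrieval of strong patterns from arbitrarily weak cues in the spin glass phase

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the asynchronous Glauber dynamics, at temperature $T>0$, of a Hopfield network that stores a strong pattern of degree $d>1$ together with $\alpha N$ simple random patterns. The network starts from a randomly corrupted copy of the strong pattern, and we let first the size $N$ and then the time tend to infinity. We prove that if $\alpha d/(d-1)^2<T<d$, then from every positive initial overlap, however small, the overlap eventually stays above a fixed positive level. This range reaches below the spin glass temperature $1+\sqrt\alpha$, and its lower end tends to zero as $d$ grows. If $T<d$, and either $T\ge1+\sqrt\alpha$ or $Td$ exceeds $(1+\sqrt\alpha)^2$ by a suitable logarithmic factor, the overlap converges to a positive solution of the mean field equations. For $\alpha>(d-1)^2$, a weak cue stays weak at every temperature. The results extend to a background of extensively many strong patterns with finitely many different degrees, all below $d$. The proof shows that the glassy states which the dynamics can reach are too soft to resist the strong pattern.

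## 1 Introduction: Weak cues in Hopfield networks

A strong pattern of a Hopfield network [15] is one that has been stored several times, the number of times being its degree. Edalat and Mancinelli [12] proposed strong patterns as a model of attachment types and behavioural prototypes. Edalat [11] wrote down mean field equations for one strong pattern among extensively many simple ones, and found that its capacity grows like the square of its degree. Related equations for weighted patterns appear in [18].

The derivation in [11] replaces each local field by its mean and takes the overlaps to be independent and Gaussian. It also concerns only the existence of a retrieval state. A prototype should do more than exist: a stimulus bearing a faint resemblance to it should be enough to evoke it. This is a question about the dynamics, and it is the subject of this paper.

Rigorous results on attraction at positive load, such as [19, 21], concern starting points near a pattern. The free energy has recently been determined [1, 6], but it does not tell us where the dynamics goes. For the closely related spiked Wigner model, Glauber dynamics has been shown to find the planted vector when the noise part of the system is at high temperature and mixes rapidly [20, 24]. At low temperature, results of this kind are expected to fail from worst case starting points [24]. Low temperature results are available under a strong external field [5], and for the spherical spiked matrix model, which has no spurious local minima [13].

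In the spin glass phase of the Hopfield network, a weak cue offers neither advantage. The network first falls into a glassy state almost orthogonal to the strong pattern, and we have to show that it leaves again.

We prove that it does so in an explicit range of temperatures. For a background of $\alpha N$ simple patterns, the range is
$$\frac{\alpha d}{(d-1)^2}<T<d .$$
It is non-empty exactly when $\alpha<(d-1)^2$, and for $\alpha>(d-1)^2$ no temperature works. In a somewhat smaller range, which for large $d$ still reaches far into the glassy phase, we prove convergence to a solution of the equations of [11]. We allow the background to contain strong patterns as well, a case left open in [11]. All statements concern a random cue and a number of updates per neuron that is large but independent of $N$.

The proof has three parts.

1. A state reached at large times either solves the mean field equations or is marginally stable. In the second case its susceptibility is bounded below.
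2. Although the network is frustrated, its limiting one-neuron description is monotone. This turns the bound on the susceptibility into growth of the overlap.
3. A version of the first argument at finite scale prevents the growth from stopping at an intermediate overlap.

Several ideas come from earlier work. The one-neuron description is standard in physics [16, 26]; see [10] for a rigorous version in the Sherrington–Kirkpatrick model. Marginal stability was predicted in [26, 9]. That recovery is triggered by an instability of marginal states was proposed, non-rigorously and for spherical models, in [25]. The use of entropy production to control the fluctuation–dissipation relation is due to [8], and is related to the local stationarity of [20]. Perturbed copies of an algorithm were used in [17] to show that stable states cannot be reached.

We use two results from probability. The first is Pitt's theorem [23]: non-decreasing functions of a Gaussian vector with non-negative covariances are non-negatively correlated. This remains true when further independent real variables are added to the vector. The second is the following.

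**Theorem 1.1** *(State evolution [14, Sections 2 and 3]; see also [7].) Let $X$ be a $p\times N$ matrix with independent centred entries $\pm N^{-1/2}$, where $p/N\to\alpha>0$. Give the columns i.i.d. labels independent of $X$, and give the rows labels from a finite set with converging frequencies. Consider a finite sequence of products $u^a=Xf^a$ and $g^b=X^{\mathsf T}v^b$. Here $f^a_i$ is a function of the label of $i$ and the earlier $g^b_i$, and $v^b_\mu$ is a function of the label of $\mu$ and the earlier $u^a_\mu$. Suppose that the values at the origin and the derivatives of orders one to three of these functions are bounded, uniformly in the label.*

*Then the empirical distributions over the rows and over the columns converge in probability, with the second moments of $u$ and $g$, to the laws given by*
$$u^a=\zeta^a+\sum_b \mathrm E\Big[\frac{\partial f^a}{\partial\eta^b}\Big]v^b,\qquad g^b=\eta^b+\alpha\sum_a \mathrm E\Big[\frac{\partial v^b}{\partial\zeta^a}\Big]f^a .$$
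*The derivatives are taken through the recursion. The vectors $\zeta,\eta$ are centred Gaussian and independent of the labels, with $\mathrm E\zeta^a\zeta^{a'}=\mathrm Ef^af^{a'}$ and $\mathrm E\eta^b\eta^{b'}=\alpha\mathrm Ev^bv^{b'}$.* □

## 2 Mean field theory

The network has $N$ neurons $S_i=\pm1$. It stores independent, uniformly random patterns $\xi^\mu$ of degrees $d_\mu$ in the matrix $W$ with entries
$$w_{ii'}=\frac1N\sum_\mu d_\mu\xi_i^\mu\xi_{i'}^\mu\quad(i\ne i'),\qquad w_{ii}=0 .$$
The local fields are $h=WS$ and the energy is $H(S)=-\frac12\langle S,WS\rangle$. Each neuron is updated at the times of its own Poisson process of rate one. It then becomes $\pm1$ with probability $f_\beta(\pm h_i)$, where $f_\beta(h)=1/(1+e^{-2\beta h})$ and $\beta=1/T$.

The pattern $\xi^1$ to be retrieved has degree $d$. The other patterns fall into finitely many classes. Class $j$ contains $(\alpha_j+o(1))N$ patterns of degree $d_j>0$, with $\alpha_j>0$, and we assume $d>d_*:=\max_jd_j$. A *cue of strength* $m_0\in[0,1]$ is an initial state for which the variables $\xi^1_iS_i(0)$ are i.i.d. with mean $m_0$ and independent of the patterns. Put
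$$L(x)=\sum_j\frac{\alpha_jd_j^2}{(x-d_j)^2}\quad(x>d_*),\qquad \Omega=d_*+\Big(\sum_j\alpha_jd_j^2\Big)^{1/2}.$$
The spin glass temperature $T_g$ is defined by $L(T_g)=1$. For a background of simple patterns, $L(d)=\alpha/(d-1)^2$ and $T_g=\Omega=1+\sqrt\alpha$.

With $Z$ a standard Gaussian variable, the mean field equations are
$$\begin{cases}m=\mathrm E\tanh\beta(dm+\sigma Z),\\[2pt] q=\mathrm E\tanh^2\beta(dm+\sigma Z),\\[2pt] \sigma^2=q\sum_j\alpha_jd_j^2\big/\big(1-d_j\beta(1-q)\big)^2 .\end{cases}\tag{1}$$
For a simple background these are the equations of [11], which reduce to those of [3] when $d=1$.

**Theorem 2.1** *For each $t\ge0$, the overlap $\frac1N\sum_i\xi_i^1S_i(t)$ converges in probability to a number $m(t)\ge0$. There is an absolute constant $C_0$ for which the following hold.*

*(i) If $L(d)<T/d<1$, there is $m_*>0$ such that $\liminf_{t\to\infty}m(t)\ge m_*$ for every $m_0>0$.*

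*(ii) Suppose that $T<d$, and that either $T\ge T_g$ or*
$$Td\ge C_0\,\Omega^2\sqrt{\log(2+d/\Omega)}.\tag{2}$$
*Then, for every $m_0>0$, the function $m(t)$ converges to a number $m>0$ that is part of a solution of (1). If also $d\ge C_0(T+\Omega)$, then $1-m\le2e^{-d^2/(32\Omega^2)}+2e^{-d/(2T)}$.*

*(iii) If $L(d)>1$, then $m(t)\le Cm_0$ with $C$ independent of $t$, $T$ and $m_0$. If $L(d)\le1$ and $T\ge d$, then $m(t)\to0$.*

In the rest of this section we reduce the network to one neuron. Multiplying neuron $i$ by $\xi^1_i$, we may assume $\xi^1=(1,\dots,1)$. Let $X_j$ be the matrix whose rows are the patterns of class $j$ divided by $\sqrt N$, and let $J^j=X_j^{\mathsf T}X_j$. With probability tending to one, $W$ and the $J^j$ have operator norms bounded by a constant, and we work on this event. Constants $C$ may depend on the degrees, the loads and $T$, unless stated otherwise. We write $\|\cdot\|$ for the $L^2$ norm of a random variable.

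For a small $\delta>0$, the *frozen dynamics* is obtained by recomputing the local fields only at multiples of $\delta$. Its states at these times satisfy
$$S_i^{k+1}=(1-b_i^k)S_i^k+b_i^k\operatorname{sgn}(h_i^k+\lambda_i^k).$$
The $b_i^k$ are Bernoulli variables of mean $1-e^{-\delta}$, the $\lambda_i^k$ have density $\frac\beta2\operatorname{sech}^2\beta\lambda$, and all are independent.

The *effective neuron* uses one such sequence $(b_k,\lambda_k)$ and an independent sign $s_0$ of mean $m_0$:
$$s_{k+1}=(1-b_k)s_k+b_k\operatorname{sgn}(h_k+\lambda_k),\qquad h_k=dM_k+\eta_k+\sum_{l<k}\Gamma_{kl}s_l .\tag{3}$$
Its coefficients are defined recursively. Put $M_k=\mathrm Es_k$ and $n_l=\beta b_l(s_{l+1}-\tanh\beta h_l)$. Let $R_{kl}=\mathrm Es_kn_l$, which vanishes for $l\ge k$, and set
$$A^j=(I-d_jR)^{-1},\qquad y^j=A^js,\qquad \Gamma=\sum_j\alpha_jd_j(A^j-I),\qquad \eta=\sum_jd_j\eta^j .\tag{4}$$
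The $\eta^j$ are centred Gaussian sequences, independent of each other and of $(s_0,b,\lambda)$, with covariances $V^j_{kl}=\alpha_j\mathrm Ey^j_ky^j_l$. Finally, put
$$Q_{kl}=\mathrm Es_ks_l,\qquad V=\sum_jd_j^2V^j,\qquad g^j=\eta^j+\alpha_jy^j,$$
so that $h_k=dM_k+\sum_jd_j(g_k^j-\alpha_js_k)$.

Given $\eta$ and $b$, the variable $n_l$ is the logarithmic derivative of the probability of the spin path with respect to $h_l$. So if a field is added to $h_l$, with all coefficients held fixed, the expectation of a function $\Phi$ of $(\eta,s)$ has derivative $\mathrm E\Phi n_l$. In particular, $R$ is the response function.

**Lemma 2.2** *Over any fixed number of steps, the empirical distribution of the paths $(S_i^k,(J^jS^k)_i,b_i^k)$ converges in probability, with second moments, to the law of $(s_k,g^j_k,b_k)$.*

*Proof.* Replace the overlap in the local field by $M_k$, and the diagonal of $J^j$ by its limit. Replace the sign function by a smooth function with values in $[-1,1]$ that agrees with it outside $[-\epsilon,\epsilon]$. Theorem 1.1 then applies to the products $u^k=XS^k$ and $J^jS^k=X^{\mathsf T}(1_{\text{class }j}\,u^k)$. On class $j$ it gives $u=\zeta+d_jRu$, and hence $u=A^j\zeta$. This yields (3) and (4) with the smoothed sign.

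Integration by parts in $\lambda_l$ expresses the response as $2\beta\,\mathrm E[s_k\tanh\beta\lambda_l]$, with or without smoothing. By induction on $k$, the smoothed effective neuron therefore converges to (3) as $\epsilon\to0$.

In the finite network, suppose the original and modified fields at a site differ by $x$. The two updated values then differ with probability at most $C(|x|+\epsilon)$. Since $W$ has bounded norm, a second induction shows that the mean square distance between the two networks vanishes as $N\to\infty$ and then $\epsilon\to0$. □

**Lemma 2.3** *For the true dynamics, the overlap converges in probability to $m(t)$. The expectations of $\frac1N\langle S(t),S(u)\rangle$ and $\frac1N\langle S(t),J^jS(u)\rangle$ converge to limits $Q(t,u)$ and $V^j(t,u)$. These functions are bounded and uniformly continuous. On bounded time intervals, their values at multiples of $\delta$ differ from $M_k,Q_{kl},V^j_{kl}$ by $O(\sqrt\delta)$. For fixed $u$, the functions $m(t)$, $Q(t+u,t)$ and $V^j(t+u,t)$ of $t$ have derivatives in $L^2(0,\infty)$.*

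*Proof.* We begin with a gradient bound in the manner of [4]. Let $\nabla_iF$ be the change in $F$ when neuron $i$ is flipped. The generator is $\mathcal A=\sum_ir_i\nabla_i$ with $r_i=f_\beta(-S_ih_i)$. For $F_t=e^{t\mathcal A}F$,
$$(\partial_t-\mathcal A)|\nabla F_t|^2=2\sum_{i,i'}\nabla_iF_t\,\nabla_ir_{i'}\,(\nabla_{i'}F_t+\nabla_i\nabla_{i'}F_t)-\sum_{i,i'}r_{i'}(\nabla_i\nabla_{i'}F_t)^2 .$$
The terms with $i=i'$ contribute at most $2|\nabla F_t|^2$. For $i\ne i'$ we have
$$\nabla_ir_{i'}=-2S_iw_{ii'}\frac{\partial r_{i'}}{\partial h_{i'}}+O(w_{ii'}^2),\qquad (\nabla_ir_{i'})^2\le Cr_{i'}w_{ii'}^2 .$$
The first relation shows that $(\nabla_ir_{i'})$ has bounded operator norm. The second allows the terms containing second differences to be absorbed by the negative sum. The right hand side is thus at most $C|\nabla F_t|^2$, and so
$$\max|\nabla F_t|\le e^{Ct}\max|\nabla F| .\tag{5}$$

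Suppose now that $\max|\nabla F|=O(N^{-1/2})$. There are three consequences.

- Along the frozen dynamics, the frozen and true rate vectors have expected Euclidean distance $O(\sqrt{N\delta})$. By Duhamel's formula and (5), the two expectations of $F(S(t))$ differ by $O(\sqrt\delta)$, from any starting point.
- The martingale $F_{t-u}(S(u))$ has expected quadratic variation $O(1/N)$. Hence $F(S(t))$ has variance $O(1/N)$ given the patterns and the starting point.
- Given the patterns, the free energy $\mathcal F=\beta\mathrm EH(S(t))-\operatorname{Ent}(S(t))$ is $O(N)$, where $\operatorname{Ent}$ is the Shannon entropy. Let $S_i^\circ$ be the conditional mean of $S_i(t)$ given the other neurons. Then
$$-\mathcal F'=\sum_i\mathrm E(S_i^\circ-\tanh\beta h_i)(\operatorname{artanh}S_i^\circ-\beta h_i)\ge\sum_i\mathrm E(S_i^\circ-\tanh\beta h_i)^2 .$$
Since $|\frac{d}{dt}\mathrm EF|\le\sum_i\mathrm E|S_i^\circ-\tanh\beta h_i||\nabla_iF|$, we get $\int_0^\infty(\frac d{dt}\mathrm EF)^2dt=O(1)$.

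These facts apply to $F=\langle v,S\rangle/N$ when $|v|=O(\sqrt N)$. They also apply to $F=\langle JS,\Psi(S)\rangle/N$, where $J$ is $I$ or $J^j$ and $\Psi(S)=\mathrm E[S(u)\mid S(0)=S]$. Indeed, (5) for linear functions bounds the operator norm of $(\nabla_i\Psi_{i'})$, and
$$N\nabla_iF=\langle JS,\nabla_i\Psi\rangle-2S_i(J\Psi)_i-2S_i(J\nabla_i\Psi)_i .$$
The convergence statements follow from the Markov property and Lemma 2.2, on letting $N\to\infty$ and then $\delta\to0$. The $L^2$ bound on the derivatives passes to the limit. Uniform continuity follows from $\mathrm E|S(t)-S(u)|^2\le4N|t-u|$. □

**Lemma 2.4** *The entries of $R,A^j,\Gamma,Q,V^j$ are non-negative, and each $s_k$ is a non-decreasing function of $(s_0,\eta,\lambda)$ and of any added fields. Given $b$, every odd non-decreasing integrable function of $(\eta,s)$ has non-negative expectation. This remains true if the terms $dM_l$ in (3) are replaced by any non-negative numbers. Moreover, $m(t)\ge m_0e^{-t}$.*

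*Proof.* Suppose the rows of $R$ up to row $k$ are non-negative. Then so are those of $A^j$ and $\Gamma$. By (3), $s_{k+1}$ is monotone as claimed, so row $k+1$ of $R$ is non-negative.

If $m_0$ and the terms $dM_l$ are replaced by zero, the law of $(\eta,s)$ given $b$ is symmetric under a change of sign. Raising these quantities raises the spins. This proves the assertion about odd functions for non-negative terms. Applied inductively to $\tanh\beta(h_k-dM_k)$, it gives $M_{k+1}\ge e^{-\delta}M_k\ge0$.

Finally, suppose $Q\ge0$ up to step $k$, so that $V\ge0$ up to step $k$. By Pitt's theorem, $s_0,\dots,s_{k+1}$ are non-negatively correlated given $b$. Their conditional means are non-negative, so $Q\ge0$ up to step $k+1$. □

We record some consequences of Gaussian integration by parts. If $G$ is centred, jointly Gaussian with the $\eta^j$, and together with them independent of $(s_0,b,\lambda)$, then
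$$\mathrm EGs_k=\sum_lR_{kl}\,\mathrm EG\eta_l .\tag{6}$$
Since $d_jRy^j=y^j-s$, it follows that
$$\mathrm Es_k\eta^j_l=\alpha_j\mathrm E(y^j_k-s_k)y^j_l,\qquad \mathrm Es_kg^j_l=V^j_{kl}.\tag{7}$$
Let a hat denote a linear combination over time with fixed weights. By (6), the projection of $\hat s$ on the linear span of the Gaussian variables has squared norm $\sum_j\alpha_j\|\hat y^j-\hat s\|^2$. Together with $\|\hat\eta^j\|^2=\alpha_j\|\hat y^j\|^2$, this gives
$$\sum_j\alpha_j\|\hat y^j-\hat s\|^2\le\|\hat s\|^2,\qquad\|\hat g^j\|\le C\|\hat\eta^j\|\le C'\|\hat s\| .\tag{8}$$

## 3 Mean field equations at large times

The network need not reach equilibrium. However, it has only a bounded amount of free energy per neuron to lose, and this makes its dynamics almost reversible at most times.

**Lemma 3.1** *Fix $k_0$, and let $\mathcal P$ be the $\sigma$-field generated by $(s_l,g^j_l)$ for $l\le k_0$. There are numbers $\varepsilon_l\ge0$, for $k_0\le l\le\delta^{-3/2}$, with $\delta\sum_l\varepsilon_l^2\le C$, such that*
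$$|\mathrm E\,\Phi\,b_l(s_l-\tanh\beta h_l)|\le\delta\varepsilon_l\tag{9}$$
*whenever $|\Phi|\le1$ and $\Phi$ is determined by $\mathcal P$ and the $(s_k,g_k^j)$ with $k>l$. Moreover,*
$$\|\mathrm E[s_{l+1}-s_l\mid\mathcal P]\|+\sum_j\|\mathrm E[g^j_{l+1}-g^j_l\mid\mathcal P]\|\le\delta\varepsilon_l .\tag{10}$$
*The constant $C$ does not depend on $\delta$ or $k_0$.*

*Proof.* Consider the finite frozen network, conditioned on the patterns and on the states up to step $k_0$. Write $S,h$ and $S',h'$ for the states and fields at steps $l$ and $l+1$, and write $b=b^l$. Put
$$S_i^\circ=\mathrm E[S_i\mid S',b],\qquad \mathcal D_l=\frac1N\mathrm E\sum_ib_i(S_i^\circ-\tanh\beta h_i')^2 .$$
We expand the entropy of $(S,S')$ given $b$ in the two possible orders. Subadditivity of entropy and Pinsker's inequality give
$$\operatorname{Ent}(S)-\mathrm E\sum_ib_i\log f_\beta(S_i'h_i)\le\operatorname{Ent}(S')-\mathrm E\sum_ib_i\log f_\beta(S_ih_i')-\frac N2\mathcal D_l .$$
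Hence
$$\frac N2\mathcal D_l\le\operatorname{Ent}(S')-\operatorname{Ent}(S)+\beta\mathrm E\langle h,S'-S\rangle+2\beta\,\mathrm E\sum_ib_i|h'_i-h_i| .$$

Because $w_{ii}=0$, the difference $h_i'-h_i$ is independent of $b_i$. Also $\mathrm E|h'-h|^2\le C\delta N$. The last term is therefore $O(\delta^{3/2}N)$. Next,
$$\langle h,S'-S\rangle=H(S)-H(S')-\tfrac12\langle S'-S,W(S'-S)\rangle .$$
Given $S$, the increments are independent with means $O(\delta)$. As $W$ has zero diagonal, the quadratic term has expectation $O(\delta^2N)$. Summing over $l$, the free energies telescope, and we obtain $\sum_l\mathcal D_l\le C$.

Let $|\Phi_i|\le1$ depend on the conditioning and on the states after step $l$. By the Markov property, $S_i$ can be replaced by $S_i^\circ$ in $\mathrm E\Phi_ib_iS_i$. Replacing $h$ by $h'$ and using the Cauchy–Schwarz inequality gives
$$\frac1N\Big|\mathrm E\sum_i\Phi_ib_i(S_i-\tanh\beta h_i)\Big|\le\sqrt{\delta\mathcal D_l}+C\delta^{3/2}.$$
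The same bound holds for $N^{-1/2}|\mathrm E(S'-S)|$, since $\mathrm E(S_i'-S_i)=\mathrm Eb_i(\tanh\beta h_i-S_i)$. Up to a constant, it also holds after multiplication by $J^j$.

Now average over the conditioning, and take
$$\varepsilon_l=C\Big(\liminf_N\mathrm E\mathcal D_l/\delta\Big)^{1/2}+C\sqrt\delta .$$
Lemma 2.2 gives (9), and the dual form of (10), for bounded Lipschitz test functions. The general case follows by approximation. □

By Lemma 2.3 and the Arzelà–Ascoli theorem, every sequence of times $t\to\infty$ has a subsequence along which, locally uniformly in $u,u'$,
$$m(t+u)\to m,\qquad Q(t+u,t+u')\to q(|u-u'|),\qquad V^j(t+u,t+u')\to v^j(|u-u'|).$$
We call these data a *limit state*, and put $v=\sum_jd_j^2v^j$.

We study a limit state through the effective neuron. Times are rounded to multiples of $\delta$. Let $\mathcal I$ be the set of steps $l$ with $t-\tau\le l\delta<t$, and let a bar denote the average over $\mathcal I$. From now on, $o(1)$ denotes a quantity that vanishes when first $\delta\to0$, then $t\to\infty$ along the subsequence, and last $\tau\to\infty$. Random quantities are measured in $L^2$.

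Apply Lemma 3.1 with $k_0=0$. The measures with mass $\delta\varepsilon_l^2$ at $l\delta$ have bounded total mass, and we let $\delta\to0$ along a sequence for which they converge vaguely. The limiting mass of $[t-\tau,t+\tau^4]$ tends to zero as $t\to\infty$. Since
$$n_l=\beta(s_{l+1}-s_l)+\beta b_l(s_l-\tanh\beta h_l),$$
we obtain, for fixed $\tau$,
$$\sum_{l<k}\big|\mathrm E\Phi n_l-\beta\,\mathrm E\Phi(s_{l+1}-s_l)\big|\to0 .\tag{11}$$
Here $k\delta$ and $l\delta$ range over $[t-\tau,t+\tau^4]$. The convergence is uniform in $k$ and in the functions $\Phi$ of $(s_k,g^j_k)$ with $|\Phi|\le1$. It extends to functions bounded in $L^2$, because the part where $|\Phi|>K$ contributes at most
$$2\beta\|\Phi\|\Pr(|\Phi|>K)^{1/4}\Big(\mathrm E\big(\textstyle\sum_lb_l\big)^4\Big)^{1/4}.$$

Take $\Phi=s_k$ and $\Phi=g^j_k$, noting that $\mathrm Eg^j_kn_l=\alpha_j(A^jR)_{kl}=\alpha_jA^j_{kl}/d_j$ for $l<k$. With (7), this gives the fluctuation–dissipation relations
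$$\sum_{l<k}\big|R_{kl}-\beta(Q_{k,l+1}-Q_{kl})\big|\to0,\qquad\sum_{l<k}\big|\alpha_jA^j_{kl}-\beta d_j(V^j_{k,l+1}-V^j_{kl})\big|\to0 .\tag{12}$$
By Lemma 2.4, the functions $q(u)$ and $v^j(u)$ are therefore non-negative and non-increasing. Put
$$q=q(\infty),\qquad\chi=\beta(1-q),\qquad\sigma^2=v(\infty),\qquad v_0=v(0)-v(\infty).$$

Regard the rows of $R$ and $A^j-I$ as measures in the time lag. By (12), they converge on bounded intervals to the atomless measures $\varrho=-\beta\,dq(u)$ and $\varrho_j=-(\beta d_j/\alpha_j)\,dv^j(u)$. The first has mass $\chi$, and we write $\kappa_j-1$ for the finite mass of the second. From $A^j=I+d_jRA^j$ we get $\varrho_j=d_j\varrho+d_j\varrho*\varrho_j$. Comparing masses,
$$d_j\chi<1,\qquad\kappa_j=\frac1{1-d_j\chi},\qquad\beta v_0=\sum_j\alpha_jd_j(\kappa_j-1).\tag{13}$$

In the expansion of $\bar y^j$ in the spins, the weights of the steps $l\in\mathcal I$ converge weakly to the density $(1+\varrho_j[0,u])/\tau$, where $u=t-l\delta$. Since $\|s_l-s_{l'}\|^2\le4\delta|l-l'|$, it follows that
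$$\bar y^j=\kappa_j\bar s+x^j+o(1).\tag{14}$$
Here $x^j$ is the contribution of the steps before $\mathcal I$. It is a combination of spins with non-negative weights, and it represents the long term memory of the dynamics. Define
$$z=\bar\eta,\qquad e=\sum_j\alpha_jd_jx^j,\qquad a=dm+z+e,\qquad B=\sum_j\alpha_jd_j^2\kappa_j^2 .$$
Then $a=\bar h-\beta v_0\bar s+o(1)$, $\|\bar s\|^2=q+o(1)$ and $\|z\|^2=\sigma^2+o(1)$.

We need some bounds on these quantities. Let $\Sigma(\tau)=\int_0^\tau\!\int_0^\tau q(|u-u'|)\,du\,du'$. Apply the first inequality of (8) to $\bar s$ and discard non-negative terms. This gives
$$\Sigma(\tau)\ge\sum_j\alpha_j\,\varrho_j[0,\ell]^2\;\Sigma(\tau-\ell)\qquad(0<\ell<\tau).$$
As $0<\Sigma(\tau)\le\tau^2$, the function $\Sigma$ cannot grow exponentially. Hence $\sum_j\alpha_j(\kappa_j-1)^2\le1$. Combining this with (8), (13), (14) and $Q\ge0$, we find
$$\chi^2B\le1,\qquad B\le\Omega^2,\qquad Bq\le\sigma^2\le\Omega^2q,\qquad\|z+e\|\le3\Omega+o(1).\tag{15}$$

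The next result is the mean field equation of [11], corrected by the reaction term $-\beta v_0\bar s$ of Thouless, Anderson and Palmer [27].

**Proposition 3.2** *In every limit state, $\bar s=\tanh\beta a+o(1)$.*

*Proof.* Apply Lemma 3.1 with $k_0=t/\delta$, and write $\mathrm E_{\mathcal P}$ for the conditional expectation. Averaging over $k$, we find a step with $t+2\tau\le k\delta\le t+\tau^4$ such that
$$\varepsilon_k+\delta\sum_{l\in\mathcal I'}\varepsilon_l=O(1/\tau),\tag{16}$$
where $\mathcal I'$ consists of the $\tau/\delta$ steps preceding $k$.

*Conditional means.* Since $q(u)\to q$, the average of $s$ over $\mathcal I'$ is $\bar s+o(1)$. By (8), the same holds for $g^j$. With (10) and (16), this gives
$$\mathrm E_{\mathcal P}s_k=\bar s+o(1),\qquad\mathrm E_{\mathcal P}h_k=\bar h+o(1).\tag{17}$$
If $\hat\eta^j$ involves only steps up to $k_0$, then (7), (8) and (17) give
$$|\mathrm E\hat\eta^j(\eta^j_k-\bar\eta^j)|=|\mathrm E\hat g^j(s_k-\bar s)|\le o(1)\|\hat\eta^j\| .$$
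Now $\mathrm E_{\mathcal P}\eta^j_k$ is the projection of $\eta^j_k$ on such combinations, so $\mathrm E_{\mathcal P}\eta_k=z+o(1)$.

Put $\tilde\eta=\eta_k-\mathrm E_{\mathcal P}\eta_k$ and $D_l=V_{kl}-\sigma^2$. Uniformly for $k_0\le l\le k$, we have $\mathrm E\tilde\eta\eta_l=D_l+o(1)$. Moreover, $D_k=v_0+o(1)$, and $D_l=o(1)$ when $(k-l)\delta\ge\tau$. We can write
$$h_k=a_0+\tilde\eta+\sum_{k_0<l<k}\Gamma_{kl}s_l$$
with $a_0$ measurable with respect to $\mathcal P$. By (12) and $\Gamma\ge0$, the last sum is bounded and equals $\beta\sum_{l\in\mathcal I'}(D_{l+1}-D_l)s_l+o(1)$. In particular, $a_0$ is bounded in $L^2$.

*Integration by parts.* Let $\Phi=\psi\,\phi(h_k)$, where $\psi\in[0,1]$ is $\mathcal P$-measurable and $\phi$ is smooth and non-decreasing with compactly supported derivative. Since $\tilde\eta$ is independent of $\mathcal P$,
$$\mathrm E\tilde\eta\Phi=\mathrm E[\tilde\eta\eta_k]\,\mathrm E\psi\phi'(h_k)+\sum_{k_0<l<k}\mathrm E[\tilde\eta\eta_l]\,\mathrm E\Phi n_l .$$
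Monotonicity, applied to $\psi$ and to $1-\psi$, gives $0\le\mathrm E\Phi n_l\le\mathrm E\phi(h_k)n_l$. By (11), these numbers have a bounded sum. We may therefore discard the steps outside $\mathcal I'$ and replace $\mathrm E\tilde\eta\eta_l$ by $D_{l+1}$. By (9) and (16), we may then replace $n_l$ by $\beta(s_{l+1}-s_l)$.

On adding the contribution of $\Gamma$, the sum telescopes, because
$$D_{l+1}(s_{l+1}-s_l)+(D_{l+1}-D_l)s_l=D_{l+1}s_{l+1}-D_ls_l .$$
We obtain, uniformly in $\psi$,
$$\mathrm E(h_k-a_0)\Phi=v_0\,\mathrm E\psi\phi'(h_k)+\beta v_0\,\mathrm E\Phi s_k+o(1).\tag{18}$$

Next apply (9) at step $k$ to $\psi\phi(h_{k+1})$. The variable $b_k$ is independent of the other factors, and $\|h_{k+1}-h_k\|=O(\sqrt\delta)$ by (8). Hence
$$\mathrm E\Phi s_k=\mathrm E\Phi\tanh\beta h_k+o(1).\tag{19}$$

*The conditional law of the field.* The pair consisting of $a_0$ and the conditional law of $h_k$ given $\mathcal P$ is tight. By (18) and (19), any limit $(a_0,p)$ satisfies, almost surely,
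$$\int\big[(h-a_0-\beta v_0\tanh\beta h)\phi(h)-v_0\phi'(h)\big]\,p(dh)=0$$
for all smooth $\phi$ of compact support. If $v_0>0$, then $p$ has density proportional to $\cosh(\beta h)\,e^{-(h-a_0)^2/2v_0}$. If $v_0=0$, it is the point mass at $a_0$. In both cases $\int\tanh(\beta h)\,p(dh)=\tanh\beta a_0$.

By (17) and (19) with $\phi=1$, the difference $\bar s-\tanh\beta a_0$ therefore tends to zero in probability. By (17) and (18) with $\phi=1$, so does $a_0-a$. Since $\bar s$ and $\tanh\beta a$ are bounded, the result follows. □

## 4 Stability of the limit states

We compare three copies $s,s',s''$ of the effective neuron. They share $(s_0,b,\lambda)$ and all coefficients. Their Gaussian fields remain independent between classes, and for any two distinct copies we prescribe
$$\mathrm E\,\eta^j_k(\eta^j_l)'=\rho\,\alpha_j\,\mathrm E\,y^j_k(y^j_l)',\qquad0\le\rho\le1 .$$
This is a valid recursive definition, since the covariance matrix is a convex combination of a Gram matrix and its block diagonal part. The copies are exchangeable, and they coincide when $\rho=1$. By induction on the number of steps, their joint law is continuous in $\rho$. The last argument in the proof of Lemma 2.4 shows that $\mathrm Es_ks_l'\ge0$.

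For functions $f,g$ of one copy, put $\Delta f=f-f'$ and
$$[f,g]=2\mathrm Efg-2\rho\,\mathrm Efg'=\rho\,\mathrm E\Delta f\Delta g+2(1-\rho)\mathrm Efg .$$
This form is positive semidefinite, and $[f]:=[f,f]\ge\frac12\|\Delta f\|^2$. The calculations leading to (7) and (8) give
$$\|\Delta z\|^2=\sum_j\alpha_jd_j^2[\bar y^j],\qquad\sum_j\alpha_j[\bar y^j-\bar s]\le\|\Delta\bar s\|^2,\tag{20}$$
as well as $\mathrm E\Delta\bar s\Delta z=\sum_j\alpha_jd_j[\bar y^j-\bar s,\bar y^j]$. By (13) and (14), we have $\bar y^j-\bar s=d_j\chi\bar y^j+x^j/\kappa_j+o(1)$. Thus
$$\mathrm E\Delta\bar s\Delta z=\chi\|\Delta z\|^2+[e,\bar s]+\sum_j\frac{\alpha_jd_j}{\kappa_j}[x^j]+o(1),\tag{21}$$
where
$$[e,\bar s]=\mathrm E\Delta e\Delta\bar s+2(1-\rho)\mathrm Ee\bar s'\ge\mathrm E\Delta e\Delta\bar s .\tag{22}$$
All errors are uniform in $\rho$, and we omit them in the two proofs below.

Passing to further subsequences, let
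$$\Theta=\lim\beta^2\mathrm E(1-\bar s^2)^2,\qquad\Lambda=B\Theta .$$
Note that $\Theta\le\beta\chi$. For a solution of (1), the inequality $\Lambda<1$ is the stability condition of de Almeida and Thouless [2]. We call a limit state *marginal* if $\Lambda=1$.

**Theorem 4.1** *Every limit state has $\Lambda\le1$. If $\Lambda<1$ or $q=0$, then $\bar s$ converges in law to $\tanh\beta(dm+\sigma Z)$, and $(m,q,\sigma)$ solves (1).*

*Proof.* If $q=0$, then $m=\sigma=0$ and $\Lambda=\chi^2B\le1$, by (15).

Let $q>0$, so that $\sigma>0$. At $\rho=0$ we have $\|\Delta z\|^2=2\sigma^2$. For any small fixed $\epsilon>0$, we can therefore choose $\rho$ with
$$\|\Delta\bar s\|^2+\|\Delta z\|^2=\epsilon^2 .$$
By (20) and (14), $\|\Delta a\|=O(\epsilon)$.

Let $\theta\in(0,\beta]$ be the slope of the chord of $\tanh(\beta\,\cdot)$ between $a$ and $a'$. Proposition 3.2 gives $\Delta\bar s=\theta(\Delta z+\Delta e)$. Put $\theta''=\beta\operatorname{sech}^2\beta a''$. Then $\|\theta-\theta''\|=O(\epsilon)$, and since $\Delta z$ is Gaussian,
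$$\mathrm E|\theta-\theta''|(\Delta z)^2=O(\epsilon^3).\tag{23}$$
By exchangeability, $\Delta z$ is uncorrelated with the Gaussian fields of the third copy. It is therefore independent of $\theta''$, which has mean $\chi$ and second moment $\Theta$. Hence
$$\mathrm E\Delta\bar s(\Delta z-\Delta e)=\mathrm E\theta\big((\Delta z)^2-(\Delta e)^2\big)\le\chi\|\Delta z\|^2+O(\epsilon^3).$$
Comparison with (21) and (22) yields
$$[x^j]=O(\epsilon^3)\quad\text{for every }j.\tag{24}$$

It follows from (23), (24) and (20) that
$$\|\Delta\bar s\|^2=\Theta\|\Delta z\|^2+O(\epsilon^{5/2}),\qquad\|\Delta z\|^2=B\big(\rho\|\Delta\bar s\|^2+2(1-\rho)q\big)+O(\epsilon^{5/2}).$$
The second relation gives $1-\rho=O(\epsilon^2)$. Combining the two,
$$\frac{1-\Lambda}{1+\Theta}\,\epsilon^2=2Bq(1-\rho)+O(\epsilon^{5/2}).$$
As $\epsilon$ is arbitrary, $\Lambda\le1$.

If $\Lambda<1$, then $1-\rho$ is at least a constant times $\epsilon^2$. Since $2(1-\rho)\|x^j\|^2\le[x^j]$, Equation (24) gives $\|x^j\|^2=O(\epsilon)$. The law of $x^j$ does not depend on $\epsilon$, so $x^j=o(1)$. Thus $a=dm+z+o(1)$ and $\sigma^2=Bq$, which proves (1). □

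A limit state with $m=0$ and $q>0$ must be marginal. Indeed, for a solution of (1) of this kind, the strict Gaussian Poincaré inequality gives
$$q=\operatorname{Var}\tanh(\beta\sigma Z)<\sigma^2\Theta=q\Lambda,\tag{25}$$
so that $\Lambda>1$. Also, by (13) and (15), $q=0$ is possible only for $T\ge T_g$. Below $T_g$, every limit state without overlap is therefore glassy and marginal.

We next restrict the positive values that the overlap can take. Part (b) below says that the distribution of fields cannot be too thin near zero. It runs in the opposite direction to the stability bound of [22].

**Proposition 4.2** *In every limit state the following hold.*

*(a) If $m>0$, then $m\ge\frac T2(\chi-\frac1d)$.*

*(b) There are absolute constants $c_1,C_1>0$ such that $T/d\le m\le c_1$ implies $m\le C_1(\Omega/d)^2\log(1/m)$.*

*Proof.* Put $\mu=dm$ and $\omega=\tanh\beta a-\tanh\beta(a-\mu)$. The variable $a-\mu=z+e$ is an odd non-decreasing function of $(\eta,s)$. Lemma 2.4 and Proposition 3.2 give $\mathrm E\omega\le m$. From $\operatorname{sech}^2(x-u)\ge e^{-2u}\operatorname{sech}^2x$ for $u\ge0$, we get
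$$\omega\ge\tfrac12(1-e^{-2\beta\mu})\operatorname{sech}^2\beta a\ge\frac{\beta\mu}{1+2\beta\mu}\operatorname{sech}^2\beta a .$$
Taking expectations gives $1+2\beta dm\ge d\chi$, which is (a).

In the proof of (b), all constants are absolute. Since $\beta\mu\ge1$, we have $\omega\ge\frac13\operatorname{sech}^2\beta a$, and $\omega\ge\tanh1$ when $0\le a\le\mu$. Hence
$$\mathrm E\operatorname{sech}^2\beta a\le3m,\qquad\Pr(0\le a\le\mu)\le2m .\tag{26}$$

*The state depends substantially on the Gaussian field.* Let $\nu^2=\sum_j\alpha_j\|\bar y^j-\bar s\|^2$ be the squared norm of the Gaussian projection of $\bar s$. We claim that $\nu$ is bounded below.

Put $U=\mathrm E\,a\tanh\beta a$. For small $c_1$, the inequality $\mathrm E\tanh\beta a\ge0$ and (26) give $\Pr(a>\mu)\ge1/3$. So $U\ge\mu/4\ge T/4$.

Now condition on $(s_0,b,\lambda)$ and on the part of $\eta$ independent of $z$. Since $\mathrm Ez\eta_l\ge0$, the variable $e$ is then a non-decreasing function of $z$. The event $|a|\le\sigma/2$ thus confines $z$ to an interval of length at most $\sigma$, and has probability at most $0.4$. Hence $U\ge\mathrm E|a|-T\ge0.3\sigma-T$. The two bounds on $U$ give $U\ge0.06\sigma$.

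Equation (21) at $\rho=0$ shows that $\mathrm E\bar sz\ge\mathrm E\bar se$. For $c_1\le1/8$ we conclude that
$$2\nu\sigma\ge2\mathrm E\bar sz\ge\mathrm E\bar s(z+e)=U-\mu m\ge U/2,$$
so $\nu\ge0.015$.

By (20), we have $2(1-\rho)\nu^2\le\|\Delta\bar s\|^2$, and hence $[\bar s]\le C\|\Delta\bar s\|^2$. Put $P=\mathrm E|\Delta\bar s|$, so that $\|\Delta\bar s\|^2\le2P$. Then $P\ge\nu^2$ at $\rho=0$. For every $\rho$, the triangle inequality in (20) gives
$$\|\Delta z\|\le d_*\|\Delta\bar s\|+\Big(\sum_j\alpha_jd_j^2\,[\bar s]\Big)^{1/2}\le C\Omega\sqrt P .\tag{27}$$

*Few neurons can cross the gap.* If one of $a,a'$ is negative and the other exceeds $\mu$, then $|\Delta\bar s|\le\Delta\bar s\Delta a/\mu$. Otherwise, either one of them lies in $[0,\mu]$, or they have the same sign and $|\Delta\bar s|\le\operatorname{sech}^2\beta a+\operatorname{sech}^2\beta a'$. By (26), and then by (21) and (22),
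$$P\le14m+\frac1\mu\mathrm E\Delta\bar s\Delta a\le14m+\frac2\mu\mathrm E\Delta\bar s\Delta z .$$
For small $c_1$, continuity allows us to choose $\rho$ with $P=28m$. The variable $\Delta z$ is Gaussian and $|\Delta\bar s|\le2$. Splitting at $|\Delta z|=2\|\Delta z\|\sqrt{\log(1/P)}$ gives
$$\mathrm E\Delta\bar s\Delta z\le C\|\Delta z\|\,P\sqrt{\log(1/P)} .$$
With (27), we obtain $dm=\mu\le C\Omega\sqrt{m\log(1/m)}$, which is (b). □

## 5 Retrieval from weak cues: $L(d)<T/d<1$

We first show that a positive overlap cannot die out if the susceptibility is large.

**Lemma 5.1** *If $m_0>0$ and $\liminf_{t\to\infty}m(t)=0$, there is a limit state with $m=0$ and $d\chi\le1$.*

*Proof.* The function $m(t)$ is continuous and positive. There are therefore times $t\to\infty$ with $m(t)=\min_{u\le t}m(u)\to0$. Take a limit state along these times.

Let $k=t/\delta$ and $\mu=d\min_{l\in\mathcal I}M_l$, so that $\mu\to d\,m(t)$ as $\delta\to0$. Let $\Psi(x)$ be the mean of $s_k$ when $x$ is subtracted from $h_l$ for every $l\in\mathcal I$, with all coefficients held fixed. Lemma 2.4 gives $\Psi(\mu)\ge0$. Differentiating the probability of the spin path gives
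$$\Psi'(0)=-\sum_{l\in\mathcal I}R_{kl},\qquad|\Psi''|\le\mathrm E\Big(\sum_{l\in\mathcal I}n_l\Big)^2+\beta^2\,\mathrm E\sum_{l\in\mathcal I}b_l\le2\beta^2\tau .$$
In the second bound the $n_l$ are formed with the shifted fields, and they are martingale differences. Hence
$$0\le M_k-\mu\sum_{l\in\mathcal I}R_{kl}+\beta^2\tau\mu^2 .$$
Let $\delta\to0$, divide by $m(t)$, and then let $t\to\infty$ and $\tau\to\infty$. By (12), we obtain $0\le1-d\chi$. □

*Proof of Theorem 2.1(i).* In a marginal state,
$$1=B\Theta\le\beta\chi\sum_j\frac{\alpha_jd_j^2}{(1-d_j\chi)^2}.$$
The right hand side is increasing for $0\le\chi<1/d_*$, and at $\chi=1/d$ it equals $dL(d)/T<1$. So marginal states have $\chi\ge\chi_*$ for some $\chi_*>1/d$ that does not depend on $m_0$.

A limit state with $m=0$ is either marginal, or has $q=0$ and $\chi=1/T>1/d$. By Lemma 5.1, $\liminf m(t)>0$ for every $m_0>0$.

It remains to show that positive overlaps of limit states, over all cues, cannot accumulate at zero. Marginal states with $m>0$ have $m\ge\frac T2(\chi_*-1/d)$ by Proposition 4.2(a). The others solve (1), with $\Lambda\le1$ and $B\le\Omega^2$. A sequence of them with $m\downarrow0$ would have a limit point solving (1) with $m=0$ and $\Lambda\le1$. By (25), this point has $q=\sigma=0$. Dividing the first equation of (1) by $m$ and passing to the limit would then give $1=d/T$, a contradiction. □

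*Proof of Theorem 2.1(ii).* The hypotheses imply those of (i). If $T\ge T_g$, this is because $xL(x)$ is decreasing, so that $dL(d)<T_g$. Under (2) with $C_0$ large, we have $d\ge2\Omega$ and $L(d)\le4\Omega^2/d^2<T/d$. Hence every limit state has $m\ge m_*$ and $q>0$.

We show that no limit state is marginal. If $T\ge T_g$, then $\chi<\beta$ and $\Theta<\beta^2$, so $\Lambda<L(T)\le1$.

Suppose that (2) holds and $\Lambda=1$. By (15), $1\le\Omega^2\beta^2(1-q)$. Therefore
$$T\le\Omega,\qquad1-q\ge T^2/\Omega^2,\qquad\chi\ge T/\Omega^2 .$$
As $Td\ge4\Omega^2$, Proposition 4.2(a) gives
$$m\ge\frac{T^2}{4\Omega^2}\ge\max\Big(\frac Td,\frac{\Omega^2}{d^2}\Big).$$
If $m\le c_1$, Proposition 4.2(b) yields
$$\frac{T^2}{4\Omega^2}\le2C_1\frac{\Omega^2}{d^2}\log\frac d\Omega .$$
If $m>c_1$, Proposition 3.2, (15) and Chebyshev's inequality yield
$$\frac{T^2}{\Omega^2}\le1-q\le\frac{36\Omega^2}{(c_1d)^2}+\operatorname{sech}^2\frac{c_1d}{2T}\le\frac{40\Omega^2}{(c_1d)^2}.$$
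Both conclusions contradict (2) when $C_0$ is large. By Theorem 4.1, every limit state solves (1).

To prove convergence, note that for $\mu\ge0$,
$$\mathrm E\tanh\beta(\mu+\sigma Z)=\Pr(|\sigma Z+\lambda|<\mu),\tag{28}$$
where $\lambda$ is the noise variable of (3). The density of $\sigma Z+\lambda$ has a negative derivative on $(0,\infty)$. For $\mu,\sigma>0$, the expression (28) is therefore strictly concave in $\mu$ and, by the heat equation, has a negative derivative in $\sigma$.

Let $m_1$ be the positive root of $m=\tanh\beta dm$. The first two equations of (1) determine $\sigma>0$ and $q$ as analytic functions of $m\in(0,m_1)$. The third equation, with denominators cleared, is then analytic in $m$. It fails as $m\uparrow m_1$, since there $\sigma\to0$, $q\to m_1^2$ and $d\beta(1-m_1^2)<1$. So its roots are isolated. The limit points of the continuous function $m(t)$ form an interval of such roots, and hence a single point.

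Finally, let $d\ge C_0(T+\Omega)$. Since $\sigma\le\Omega$, the value of (28) at $\mu=d/2$ exceeds $1/2$. By concavity, $m>1/2$. Thus
$$1-m\le\Pr(|\sigma Z|>d/4)+\Pr(|\lambda|>d/4)\le2e^{-d^2/(32\Omega^2)}+2e^{-d/(2T)}.\qquad\square$$

## 6 Loss of weak cues: $L(d)>1$ or $T\ge d$

*Proof of Theorem 2.1(iii).* First let $L(d)\le1$ and $T\ge d$, so that $T\ge T_g$. As above, every limit state solves (1). For $m>0$, the first equation would give $m<\beta dm\le m$. Hence $m(t)\to0$.

Now let $L(d)>1$. In the spirit of [7], we bound the signal-to-noise ratio of the whole history of the field. We construct inductively a variable $G_k$ in the span of $\eta_0,\dots,\eta_{k-1}$ such that
$$\mathrm EG_k\eta_l=dM_l\qquad(l<k),$$
starting with $G_0=0$. Put $\gamma_k=\|G_k\|$ and $Y=G_k+\gamma_k^2$. Assume that $\gamma_k\le1$ and $m_0\le1/2$, and let $\vartheta=\operatorname{artanh}m_0$.

Given $b$, the spins $s_0,\dots,s_k$ are odd functions of $\big((\eta_l+dM_l)_{l<k},s_0,\lambda\big)$. By the Cameron–Martin formula, this vector has density proportional to $e^{Y+\vartheta s_0}$ with respect to a symmetric measure. Hence, for $l\le k$,
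$$M_l=\mathrm E\,s_l\tanh(Y+\vartheta s_0).\tag{29}$$
By (6), we also have $d(RM)_l=\mathrm Es_lG_k=\mathrm Es_lY-\gamma_k^2M_l$. Thus $d((I-d_jR)M)_l=\mathrm Es_lf_j$, where
$$f_j=(d+d_j\gamma_k^2)\tanh(Y+\vartheta s_0)-d_jY .$$
Multiplying by $A^j$ gives $dM_l=\mathrm Ey^j_lf_j$ for $l\le k$. Expanding the hyperbolic tangent gives
$$\|f_j\|\le(d-d_j)\big(\gamma_k+C\gamma_k^2+Cm_0\big),$$
with $C$ depending only on the degrees.

The map $y^j_l\mapsto\eta^j_l/\sqrt{\alpha_j}$ is an isometry. So there is a variable $G^j$ in the span of $\eta^j_0,\dots,\eta^j_k$ with
$$\mathrm EG^j\eta_l=dM_l\quad(l\le k),\qquad\|G^j\|\le\frac{\|f_j\|}{d_j\sqrt{\alpha_j}} .$$
The $G^j$ are independent. Form their convex combination with weights $\alpha_jd_j^2/((d-d_j)^2L(d))$, and let $G_{k+1}$ be its projection on the span of $\eta_0,\dots,\eta_k$. Then
$$\gamma_{k+1}\le L(d)^{-1/2}\big(\gamma_k+C\gamma_k^2+Cm_0\big).$$
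Since $L(d)>1$, for small $m_0$ we get $\gamma_k\le C'm_0$ for every $k$. By (29), $M_k\le C''m_0$, uniformly in $k$, $\delta$ and $T$. Letting $\delta\to0$ proves the claim for small $m_0$. For the remaining values it suffices to enlarge the constant. □

**Corollary 6.1** *Consider a strong pattern whose degree $d$ exceeds all the degrees in the background. If*
$$\sum_j\frac{\alpha_jd_j^2}{(d-d_j)^2}<1,$$
*there is an interval of temperatures, containing $T_g$ in its interior, at which every cue of positive strength leads to an overlap bounded below independently of the cue. If the sum exceeds one, there is no such temperature.* □

## 7 Conclusion

We have shown that a strong pattern can be evoked by an arbitrarily faint random cue, in a number of updates per neuron that does not grow with the network. This holds for $dL(d)<T<d$, a range that includes temperatures at which the uncued network is glassy. When $T_g\le T<d$, or when $T<d$ and (2) holds, the mean field equations follow from the dynamics with no assumption on the distribution of the overlaps. If in addition $d$ is large compared with $T+\Omega$, the retrieval is almost perfect. This gives a dynamical basis for modelling prototypes by strong patterns.

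Three questions remain open. We have not decided whether weak cues succeed for $T\le dL(d)$ when $L(d)<1$, and our methods do not cover $T=0$. In the part of the range of Theorem 2.1(i) not covered by (ii), we have proved a positive overlap but have not identified its limit. Retrieval with no cue at all would require control of the dynamics for times that grow with $N$.
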